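\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Capacity Regions of Power-Constrained Additive Noise Networks with Variance Uncertainty under Nonlinear Expectation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In classical information theory, Gaussian noise is the worst noise of a given covariance for an additive noise network, provided that the noise is IID and independent of the signals. Under nonlinear expectation theory, the conditional law of IID noise may depend on the messages and on the past, and normalized sums of the noise need not become Gaussian. In this paper, we determine the effect of this uncertainty on an arbitrary linear network with average power constraints, allowing relays, interference and feedback. Let $\Sigma$ be a compact convex set of covariance matrices with a common null space. We prove that the region of achievable rates and quadratic distortions under G-normal noise with covariance set $\Sigma$ equals that of the classical Gaussian network whose covariance is an unknown constant in $\Sigma$. No uniformly square-integrable noise with zero mean and covariances in $\Sigma$ is worse. The codes are deterministic, and the error probability is averaged over the messages. In particular, for independent G-normal noises with positive lower variances, the capacity region is exactly the Gaussian region at the upper variances. The proof combines a multiscale spreading scheme with a central limit theorem for the empirical distribution of Hadamard coefficients. Finally, we show that the lower variance can shrink the capacity region when the inputs are binary, and that no Gaussian noise is a worst case for all networks once a nondegenerate maximally distributed mean is added.
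\end{abstract}

\section{Introduction}\label{sec1}

A principal reason for designing communication systems against Gaussian noise is that no other noise of the same variance is more harmful. For a single link this goes back to Shannon \cite{shannon}. It was extended to nearest neighbor decoding in \cite{lapidoth} and to convex sets of covariance matrices in \cite{diggavi}. Shomorony and Avestimehr \cite{SA} proved it for arbitrary wireless networks, although the capacity regions of most such networks are unknown. Asnani, Shomorony, Avestimehr and Weissman \cite{ASAW} treated correlated noises and the transmission of sources under quadratic distortion. In both works, the nodes mix many channel uses by a Fourier transform, and the central limit theorem makes each transformed noise sample nearly Gaussian.

These network theorems assume that the noise has one fixed law and is independent of the signals. The theory of arbitrarily varying channels relaxes the first assumption, but its basic Gaussian results \cite{HN,CN} require that the jammer not know the transmitted codeword. Ahlswede's reduction of a varying state to an unknown constant state \cite{ahlswede} uses a secret random permutation of time. As noted in \cite{PS}, such a permutation conflicts with the causality of relays.

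Nonlinear expectation theory \cite{peng} drops both assumptions. Noise that is independent and identically distributed (IID) under a sublinear expectation may follow a different law at each instant, depending on the messages and on everything that has happened so far. Lang, Yang, Zhang and Ma \cite{LYZM} began to develop information theory in this framework. Lang, Yan and Ma \cite{LYM} introduced the additive distributionally uncertain noise (ADUN) channel, whose noise is the sum of a maximally distributed term and a G-normal term. For one binary symbol, they found that mean uncertainty can move the optimal threshold, while variance uncertainty cannot. Variance uncertainty still has a cost: it multiplies the maximum error probability by $2\overline\sigma/(\overline\sigma+\underline\sigma)$, relative to Gaussian noise of the upper variance $\overline\sigma^2$.

In this paper, we ask what variance uncertainty costs in a whole communication system. We consider the network
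\begin{equation}\label{eq:net}
Y_t=HX_t+Z_t ,
\end{equation}
where $X_t$, $Y_t$ and $Z_t$ collect the inputs, outputs and noises of all nodes at time $t$. Three obstacles separate this problem from the classical one. First, the central limit step of \cite{SA,ASAW} is false: every coordinate of an orthogonal transform of IID G-normal noise is again G-normal. Second, the law of the noise may depend on all messages and signals, and the nodes share no secret. Third, the noise covariance may change from one step of a relaying protocol to the next.

Our main contributions are the following. Throughout, the inputs have average power constraints unless stated otherwise, the codes are deterministic, and the error probability is averaged over the messages.
\begin{itemize}
\item[$\bullet$] Let $\Sigma$ be a compact convex set of covariance matrices with a common null space. For every network \eqref{eq:net}, we prove that the achievable rates and quadratic distortions under G-normal noise $N(0,\Sigma)$ are exactly those under classical Gaussian noise with an unknown \textit{constant} covariance in $\Sigma$. They remain achievable for every uniformly square-integrable noise with zero mean and covariances in $\Sigma$ (Theorem \ref{thm:main}). This extends the worst-case theorem of \cite{SA} from IID noise to martingale differences chosen with full knowledge of the messages and the past. For independent G-normal noises with positive lower variances, the capacity region is the Gaussian one at the upper variances (Corollary \ref{cor:diag}). For positive definite covariances, we also treat quasi-static fading in a compact set (Theorem \ref{thm:fading}).

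\item[$\bullet$] We prove that the \textit{empirical} distribution of the Hadamard coefficients of such noise is asymptotically a classical Gaussian distribution, uniformly over the uncertain probability measures (Theorem \ref{thm:clt}). As a consequence, spreading asymptotically removes the factor $2\overline\sigma/(\overline\sigma+\underline\sigma)$ from the symbol error rate (Corollary \ref{cor:ber}).

\item[$\bullet$] We identify two limits of these conclusions. For ADUN noise with a nondegenerate mean interval, no Gaussian noise of any variance is a worst case for all networks (Theorem \ref{thm:mean}). With binary inputs, there is a two-user interference channel whose capacity region is strictly reduced by variance uncertainty (Theorem \ref{thm:binary}).
\end{itemize}

We borrow several ideas. The plan of running a Gaussian code inside an orthogonal transform, protected by an outer code, is from \cite{SA}. The reduction to bounded reproductions is from \cite{ASAW}. The empirical distribution of Fourier coefficients of classical IID variables was studied by Freedman and Lane \cite{FL}, and our proof of Theorem \ref{thm:clt} uses the product martingale of McLeish \cite{mcleish}. The fact that local averages of a bounded sequence are stable at most scales is familiar from adversarial prediction \cite{drucker,QV}.

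The rest of the paper is arranged as follows. Section \ref{sec2} recalls the notions that we need from nonlinear expectation theory and from Gaussian networks. Section \ref{sec3} defines networks with uncertain probability models. Section \ref{sec4} proves the main results, and Section \ref{sec5} extends them to fading. Section \ref{sec6} gives the two counterexamples, and Section \ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\mathcal N(0,K)$ for the classical Gaussian law. We put $\gamma_K(f)=\int f\,d\mathcal N(0,K)$. The function $Q$ is the standard Gaussian tail, and logarithms are natural.

\subsection{Notions from nonlinear expectation theory}

We refer to \cite{peng} for the general theory. Let $Z$ be a random vector in $\mathbb R^d$ under a sublinear expectation $\mathbb E$. The \textit{family of $Z$} is the convex set of laws $\nu$ such that $\int\varphi\,d\nu\le\mathbb E[\varphi(Z)]$ for all $\varphi\in C_{l,lip}(\mathbb R^d)$. A vector $Z'$ is \textit{independent} of $Z$ if
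\begin{equation}\label{eq:indep}
\mathbb E[\varphi(Z,Z')]=\mathbb E\big[\mathbb E[\varphi(z,Z')]_{z=Z}\big]
\end{equation}
for all test functions $\varphi$. We call several variables independent if each is independent of its predecessors. Their joint family then contains all products of members of the individual families.

\begin{definition}
A \textit{noise family} is a nonempty set $\mathcal P$ of laws on $\mathbb R^d$ that is uniformly square-integrable:
\begin{equation}\label{eq:ui}
\rho(\lambda):=\sup_{\nu\in\mathcal P}\int_{|z|>\lambda}|z|^2\,d\nu(z)\longrightarrow0\qquad(\lambda\to\infty).
\end{equation}
It is \textit{centered} if every member has mean zero. A sequence $(Z_t)$ on a classical probability space, adapted to a filtration $(\mathcal F_t)$, is a \textit{$\mathcal P$-sequence} if the conditional law of $Z_t$ given $\mathcal F_{t-1}$ belongs to $\mathcal P$ almost surely.
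\end{definition}

Condition \eqref{eq:ui} is the moment condition of the central limit theorem under sublinear expectations. In \eqref{eq:indep}, the maximizing law of $Z'$ may depend on the value of $Z$. Accordingly, an IID sequence with family $\mathcal P$ is realized by taking the supremum of classical expectations over all $\mathcal P$-sequences. We use this realization as the definition of IID noise.

\begin{definition}
A \textit{covariance set} is a nonempty compact convex set $\Sigma$ of positive semidefinite $d\times d$ matrices. For $\eta>0$, $\Sigma_\eta$ is the covariance set of positive semidefinite matrices within distance $\eta$ of $\Sigma$. A vector $\delta$ is \textit{G-normal}, written $\delta\overset d=N(0,\Sigma)$, if
\begin{equation}\label{eq:G}
\mathbb E[\varphi(\delta)]=\sup_\theta E\Big[\varphi\Big(\int_0^1\theta_s\,dB_s\Big)\Big],\qquad\varphi\in C_{l,lip}(\mathbb R^d).
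\end{equation}
Here $B$ is a standard Brownian motion, and $\theta$ ranges over adapted matrix processes with $\theta_s\theta_s^T\in\Sigma$.
\end{definition}

This agrees with the definition through the G-heat equation \cite{DHP}. Denote the family of $\delta$ by $\mathcal P_\Sigma$. Taking $\varphi$ linear, quadratic and equal to $|z|^4$ shows that $\mathcal P_\Sigma$ is a centered noise family with covariances in $\Sigma$. Taking $\theta$ constant shows that it contains $\mathcal N(0,K)$ for every $K\in\Sigma$.

A scalar $M$ is \textit{maximally distributed} on $[\underline\mu,\overline\mu]$ if $\mathbb E[\varphi(M)]$ is the maximum of $\varphi$ on this interval. The \textit{ADUN noise} of \cite{LYM} is $M+\delta$, where $\delta\overset d=N(0,[\underline\sigma^2,\overline\sigma^2])$ is independent of $M$.

\subsection{Additive noise networks with deterministic probability model}

An \textit{additive noise network} has finitely many nodes and obeys \eqref{eq:net}, with a fixed real matrix $H$ and $Y_t,Z_t\in\mathbb R^d$. The coordinates of $X_t$ and of $Y_t$ are divided among the nodes. Node $v$ sends $X_{v,t}$, receives $Y_{v,t}$ and has power $p_v$. There are finitely many demands, of two kinds.
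\begin{enumerate}
\item A message $W_l$ is known to a given set of nodes and wanted by another given set.
\item A sequence $(c_i^TZ_t)_t$, for a given $c_i\in\mathbb R^d$, is to be reproduced by a given node.
\end{enumerate}
The second kind includes source transmission, because a zero row of $H$ turns a noise coordinate into a source observed by a node. Noiseless output feedback is obtained by repeating a row of $H$ together with its noise coordinate.

\begin{definition}
A \textit{code} of length $n$ has message sets $\mathbb Z_{q_l}$. The input $X_{v,t}$ is a Borel function of the messages known to $v$ and of $Y_{v,1},\dots,Y_{v,t-1}$. For all values of the arguments, it satisfies
\begin{equation}\label{eq:power}
\sum_{t=1}^n|X_{v,t}|^2\le np_v .
\end{equation}
After time $n$, each node forms its message estimates and its reproductions $(\hat U_{i,t})_{t\le n}$ as Borel functions of its messages and outputs. An \textit{error} occurs if any message estimate is wrong. The $i$th \textit{distortion} is $\mathsf d_i=\frac1n\sum_t(c_i^TZ_t-\hat U_{i,t})^2$.
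\end{definition}

Let $P_K$ be the law under which $W=(W_l)$ is uniform and the $Z_t$ are classical IID $\mathcal N(0,K)$ vectors independent of $W$.

\begin{definition}\label{def:compound}
The \textit{compound Gaussian region} $\mathcal R_{\rm c}(\Sigma)$ consists of the nonnegative tuples $(R,D)$ for which there are codes of all large lengths $n$ with
\begin{equation}\label{eq:ach}
\liminf_n\frac{\log q_l}n\ge R_l,\qquad\sup_PP(\mathrm{error})\to0,\qquad\limsup_n\,\sup_PE_P[\mathsf d_i]\le D_i
\end{equation}
for all $l$ and $i$, where $P$ ranges over $\{P_K:K\in\Sigma\}$.
\end{definition}

When $\Sigma=\{K\}$, this is the region of an ordinary Gaussian network. When there are only message demands, we speak of the \textit{capacity region}.

\section{Additive noise networks with uncertain probability models}\label{sec3}

As in \cite{LYM}, the messages are equiprobable, and the noise is IID and independent of the messages under the sublinear expectation.

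\begin{definition}
Let $\mathcal P$ be a noise family. A law $P$ of $(W,Z_1,\dots,Z_n)$ is \textit{admissible} if $W$ is uniform and $(Z_t)$ is a $\mathcal P$-sequence for the filtration $\mathcal F_t=\sigma(W,Z_1,\dots,Z_t)$. The region $\mathcal R(\mathcal P)$ is defined by \eqref{eq:ach}, with $P$ ranging over all admissible laws.
\end{definition}

The input $X_t$ is $\mathcal F_{t-1}$-measurable. Hence the law of $Z_t$ may depend on the code, on all messages, on all past outputs and on the current inputs. The quantity $\sup_PP(\mathrm{error})$ is the maximum probability of error in the sense of \cite{LYM}. By a diagonal argument, both $\mathcal R(\mathcal P)$ and $\mathcal R_{\rm c}(\Sigma)$ are closed.

\section{Coding with uncertain probability models}\label{sec4}

\subsection{A central limit theorem for empirical distributions}

Let $\mathcal P$ be a centered noise family and $(Z_t)$ a $\mathcal P$-sequence. For an interval $I$ of times, put
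\begin{equation}
K(I)=\frac1{|I|}\sum_{t\in I}E[Z_tZ_t^T\mid\mathcal F_{t-1}].
\end{equation}
This matrix is random. It lies in every covariance set that contains the covariances of $\mathcal P$. Truncating at $|Z_t|\le\lambda$ and using the orthogonality of martingale differences, we get
\begin{equation}\label{eq:lln}
E\Big\|\frac1{|I|}\sum_{t\in I}Z_tZ_t^T-K(I)\Big\|\le\frac{\lambda^2}{\sqrt{|I|}}+2\rho(\lambda).
\end{equation}
So the left side tends to zero as $|I|\to\infty$, uniformly over $\mathcal P$-sequences.

\begin{theorem}\label{thm:clt}
Let $\mathcal P$ be a centered noise family, let $Z_1,\dots,Z_m$ be a $\mathcal P$-sequence, and put $K=K(\{1,\dots,m\})$. Let $h_1,\dots,h_r\in\{-1,1\}^m$ be pairwise orthogonal, and put
\begin{equation}
z_j=\frac1{\sqrt m}\sum_{t=1}^mh_j(t)Z_t .
\end{equation}
Let $\omega_1,\dots,\omega_r$ be $\mathcal F_0$-measurable with $|\omega_j|\le1$. Then, for every bounded continuous $f$,
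\begin{equation}\label{eq:clt}
E\Big|\frac1r\sum_{j=1}^r\omega_j\big(f(z_j)-\gamma_K(f)\big)\Big|\longrightarrow0\qquad(r\to\infty),
\end{equation}
uniformly over $m$, the $\mathcal P$-sequence, the vectors $h_j$ and the weights $\omega_j$.
\end{theorem}

{\bf Proof}\ \ It suffices to prove convergence along an arbitrary sequence of such data with $r\to\infty$. Note that $m\ge r$. Put $\kappa=\sup_{\nu\in\mathcal P}\int|z|^2d\nu$.

First let $f(z)=e^{\mathrm i\xi^Tz}$. Put $u_t=\xi^TZ_t/\sqrt m$ and $\beta=\kappa|\xi|^2$. Then $E[u_t\mid\mathcal F_{t-1}]=0$ and $E[u_t^2\mid\mathcal F_{t-1}]\le\beta/m$. The products
\begin{equation}
\Pi_{j,t}=\prod_{s\le t}\big(1+\mathrm ih_j(s)u_s\big),\qquad\Pi_{j,0}=1,
\end{equation}
are martingales, and $|\Pi_{j,t}|^2=\prod_{s\le t}(1+u_s^2)$. Therefore, for $s\le t$,
\begin{equation}\label{eq:Pi}
E|\Pi_{j,t}|^2\le e^\beta,\qquad E|\Pi_{j,t}-\Pi_{j,s}|^2\le\beta e^\beta\,\frac{t-s}m .
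\end{equation}

We show that the martingale $A_t=\frac1r\sum_j\omega_j\Pi_{j,t}$ is almost constant. Define
\begin{equation}
T_{t,s}=\frac1r\sum_j\omega_jh_j(t)\Pi_{j,s}.
\end{equation}
Then $A_t-A_{t-1}=\mathrm iu_tT_{t,t-1}$. For fixed $s$, the orthogonality of the $h_j$ gives
\begin{equation}\label{eq:parseval}
\sum_{t=1}^mE|T_{t,s}|^2=\frac m{r^2}\sum_jE|\omega_j\Pi_{j,s}|^2\le\frac{me^\beta}r .
\end{equation}
Let $L=\lceil\sqrt r\rceil$, and cut $\{1,\dots,m\}$ into at most $L$ intervals of length at most $\lceil m/L\rceil$. If $t$ lies in the interval that begins at $s+1$, then $t-1-s\le m/L$. By \eqref{eq:Pi} and Jensen's inequality, $E|T_{t,t-1}-T_{t,s}|^2\le\beta e^\beta/L$. Applying \eqref{eq:parseval} once for each interval, we obtain
\begin{equation}\label{eq:A}
E|A_m-A_0|^2\le\frac\beta m\sum_{t=1}^mE|T_{t,t-1}|^2\le2\beta e^\beta\Big(\frac\beta L+\frac Lr\Big)\longrightarrow0 .
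\end{equation}

For every real $u$, we have $|\log(1+\mathrm iu)-\mathrm iu-u^2/2|\le|u|^3/3$. Put $V=\sum_tu_t^2$ and $\Theta=\frac13V\max_t|u_t|$. Since $h_j(t)^2=1$,
\begin{equation}
e^{-V/2}\Pi_{j,m}=e^{\mathrm i\xi^Tz_j+\vartheta_j},\qquad|\vartheta_j|\le\Theta ,
\end{equation}
with the same $V$ for all $j$. Hence
\begin{equation}\label{eq:char}
\Big|\frac1r\sum_j\omega_j\big(e^{\mathrm i\xi^Tz_j}-e^{-V/2}\big)\Big|\le|A_m-A_0|+e^\Theta-1 .
\end{equation}
We have $EV\le\beta$. By \eqref{eq:ui}, for every $\epsilon>0$,
\begin{equation}
P\big(\max_t|u_t|>\epsilon\big)\le\epsilon^{-2}\sum_tE\big[u_t^2I_{\{|u_t|>\epsilon\}}\big]\longrightarrow0 .
\end{equation}
So $\Theta\to0$ in probability. The left side of \eqref{eq:char} is at most $2$, and by \eqref{eq:A} it therefore tends to zero in $L^1$. By \eqref{eq:lln}, $V-\xi^TK\xi\to0$ in $L^1$. This proves \eqref{eq:clt} for $f(z)=e^{\mathrm i\xi^Tz}$.

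Fourier inversion and dominated convergence give \eqref{eq:clt} for smooth compactly supported functions. For bounded continuous $f$ and $\epsilon>0$, there is such a function $f_0$ with $|f-f_0|\le\epsilon(1+|z|^2)$. Since $E|z_j|^2\le\kappa$ and $\mathrm{tr}K\le\kappa$, the general case follows. $\hfill\blacksquare$

\begin{remark}
For IID G-normal noise, each single $z_j$ is exactly G-normal. So an admissible law can make any one chosen coefficient non-Gaussian, but it cannot make their empirical distribution non-Gaussian. The only freedom that remains is the choice of $K$, which is the same for all coefficients.
\end{remark}

\begin{corollary}\label{cor:ber}
Consider the scalar channel with IID noise $N(0,[\underline\sigma^2,\overline\sigma^2])$, where $\overline\sigma>0$. Let $h_1,\dots,h_m$ be the rows of a Hadamard matrix. Send independent equiprobable symbols $x_j\in\{x_A,x_B\}$, $x_A>x_B$, as $m^{-1/2}\sum_jx_jh_j$. Detect $x_j$ by comparing $m^{-1/2}\sum_th_j(t)Y_t$ with $(x_A+x_B)/2$. As $m\to\infty$, the upper expectation of the fraction of wrong symbols tends to $Q\big(\frac{x_A-x_B}{2\overline\sigma}\big)$.
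\end{corollary}

{\bf Proof}\ \ The $j$th statistic is $x_j+z_j$. Put $\Delta=(x_A-x_B)/2$ and take $0<\epsilon<\Delta$. Apply Theorem \ref{thm:clt} with $\omega_j=I_{\{x_j=x_B\}}$ and a continuous $f$ between the indicators of $[\Delta,\infty)$ and $[\Delta-\epsilon,\infty)$. Treat $x_A$ symmetrically. Since $K\le\overline\sigma^2$, the upper limit is at most $Q((\Delta-\epsilon)/\overline\sigma)$. Let $\epsilon\to0$. Classical $\mathcal N(0,\overline\sigma^2)$ noise gives the matching lower bound. $\hfill\blacksquare$

\begin{remark}
Without spreading, the corresponding value is $\frac{2\overline\sigma}{\overline\sigma+\underline\sigma}Q\big(\frac{x_A-x_B}{2\overline\sigma}\big)$ \cite{LYM}. Spreading uses the same energy and the same number of channel uses, but the transmitted samples are no longer binary.
\end{remark}

\subsection{Multiscale spreading}\label{sec:multi}

We now run many copies of a code of length $k$ in parallel. If step $t$ of all copies is spread over a time interval $I_t$, Theorem \ref{thm:clt} shows that the copies collectively see Gaussian noise of covariance $K(I_t)$ at that step. A compound code, however, needs the same covariance at all $k$ steps. We arrange this for most copies by using $S$ time scales at once.

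Fix powers of two $k\ge2$ and $S$. Let $b$ be of the form $S\,2^i12^j$ with integers $i,j\ge0$, and put $n=k^Sb$. Kronecker products of Hadamard matrices of orders $2$ and $12$ give Hadamard matrices of order $b$ and of every order $k^s$. Divide the rows of the matrix of order $b$ into $S$ classes of equal size, numbered $0,\dots,S-1$.

For $0\le s\le S$, cut $\{1,\dots,n\}$ into consecutive intervals of length $k^sb$, called intervals of \textit{level} $s$. The \textit{signatures} of an interval $I$ of level $s<S$ are the vectors
\begin{equation}
|I|^{-1/2}\,h'\otimes h ,
\end{equation}
placed on $I$ and extended by zero. Here $h'$ is a row of the Hadamard matrix of order $k^s$, and $h$ is a row of class $s$. Number them $e_{I,j}$, $1\le j\le|I|/S$.

Distinct signatures of one interval are orthogonal. Signatures of different intervals of one level have disjoint supports. Signatures of different levels are orthogonal on each interval of level $0$, because they use different classes of rows. Each level $s<S$ has $n/S$ signatures. Thus the signatures form an orthonormal basis of $\mathbb R^n$.

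An interval $J$ of level $s+1$ consists of $k$ intervals $I_1,\dots,I_k$ of level $s$, in temporal order. A \textit{session} of scale $s$ is a pair $\pi=(J,j)$ with $1\le j\le k^sb/S$. Its $t$th signature is $e_{\pi,t}=e_{I_t,j}$. The sessions with the same $J$ form a \textit{batch}. Every signature is used exactly once. There are $n/k$ sessions, and each scale has a fraction $1/S$ of them. We write $\langle\cdot\rangle$ for the average over all sessions.

Each session runs its own copy of the code of length $k$, with inputs $x_{v,\pi,t}$ and outputs $y_{v,\pi,t}$. Node $v$ transmits and receives by the rules
\begin{equation}\label{eq:spread}
X_{v,\tau}=\sum_{\pi,t}e_{\pi,t}(\tau)\,x_{v,\pi,t},\qquad y_{v,\pi,t}=\sum_{\tau=1}^ne_{\pi,t}(\tau)\,Y_{v,\tau}.
\end{equation}
These rules are causal, because $x_{v,\pi,t}$ depends only on outputs received during $I_1,\dots,I_{t-1}$ and is first needed during $I_t$. By Parseval's identity, they preserve \eqref{eq:power}. By orthonormality,
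\begin{equation}\label{eq:eff}
y_{\pi,t}=Hx_{\pi,t}+z_{\pi,t},\qquad z_{\pi,t}=\sum_\tau e_{\pi,t}(\tau)Z_\tau .
\end{equation}
So the outcome of a session is a function of its message tuple and of $\mathbf z_\pi=(z_{\pi,1},\dots,z_{\pi,k})$.

Let $\mathcal A$ be a finite set, which will be the set of message tuples of the short code. An assignment of labels $a_\pi\in\mathcal A$ to the sessions is \textit{balanced} if, in every batch, every label has frequency within $b^{-1/4}$ of $1/|\mathcal A|$. A \textit{loss function} is a function on $\mathcal A\times\mathbb R^{dk}$ of the form
\begin{equation}\label{eq:loss}
\varphi(a,\mathbf z)=\frac1k\sum_{t=1}^kz_t^T\Lambda z_t+\psi(a,\mathbf z),
\end{equation}
where $\Lambda$ is a symmetric matrix, $\psi$ is continuous, and $\psi=o(|\mathbf z|^2)$ at infinity. Put
\begin{equation}
\Phi(K_1,\dots,K_k)=\frac1{|\mathcal A|}\sum_a\int\varphi(a,\cdot)\,d\bigotimes_{t=1}^k\mathcal N(0,K_t),\qquad g(K)=\Phi(K,\dots,K).
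\end{equation}
Both functions are continuous, by dominated convergence.

\begin{theorem}\label{thm:sim}
Fix a covariance set $\Sigma$, a power of two $k\ge2$, a loss function $\varphi$ and $\epsilon>0$. There are $S_0$ and $\eta>0$ with the following property. Fix a power of two $S\ge S_0$ and a centered noise family $\mathcal P$ with covariances in $\Sigma_\eta$. Let $Z_\tau=Z'_\tau+\mu_\tau$, where $(Z'_\tau)$ is a $\mathcal P$-sequence and the $\mu_\tau$ are arbitrary random vectors with $\sum_\tau|\mu_\tau|^2\le n\eta^2$. Then
\begin{equation}\label{eq:sim}
E\Big[\Big(\big\langle\varphi(a_\pi,\mathbf z_\pi)\big\rangle-\max_{K\in\Sigma}g(K)-\epsilon\Big)^+\Big]\longrightarrow0\qquad(b\to\infty),
\end{equation}
uniformly over all such noises and all nonrandom balanced assignments.
\end{theorem}

{\bf Proof}\ \ We take $\eta\le1$ and put $\kappa=\max_{K\in\Sigma_1}\mathrm{tr}K$. Write $\mathbf z_\pi=\mathbf z'_\pi+\boldsymbol\mu_\pi$ according to \eqref{eq:eff}, and form the matrices $K(I)\in\Sigma_\eta$ from $(Z'_\tau)$. For $\pi=(J,j)$, put $\Phi_\pi=\Phi(K(I_1),\dots,K(I_k))$. The symbol $o(1)$ denotes a random variable that tends to zero in $L^1$ as $b\to\infty$, with the uniformity stated in the theorem.

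\textit{Step 1: the sessions collectively see Gaussian noise.} We claim that
\begin{equation}\label{eq:step1}
\big\langle\varphi(a_\pi,\mathbf z'_\pi)\big\rangle=\langle\Phi_\pi\rangle+o(1).
\end{equation}
Both averages are linear in $\varphi$. First let $\varphi=I_{\{a=a_0\}}\prod_tf_t(z_t)$, with $f_t$ continuous and $|f_t|\le1$. Fix a batch, and let $r\ge b/S$ be its size. For $0\le t\le k$, put
\begin{equation}
F_t=\frac1r\sum_{\pi\text{ in the batch}}I_{\{a_\pi=a_0\}}\prod_{t'\le t}f_{t'}(z'_{\pi,t'}).
\end{equation}
The summands of $F_{t-1}$ are determined before $I_t$ begins, so they may serve as the weights of Theorem \ref{thm:clt} on $I_t$. This gives $F_t=\gamma_{K(I_t)}(f_t)F_{t-1}+o(1)$. Balance gives $F_0=1/|\mathcal A|+o(1)$. Hence $F_k=\Phi(K(I_1),\dots,K(I_k))+o(1)$. Averaging over batches proves \eqref{eq:step1} for these product functions.

Next let $\varphi=\psi$. By truncation and the Stone--Weierstrass theorem, for every $\epsilon'>0$ there is a finite linear combination $\psi_0$ of product functions with $|\psi-\psi_0|\le\epsilon'(1+|\mathbf z|^2)$. Since $E|\mathbf z'_\pi|^2\le k\kappa$ and $\mathrm{tr}K(I)\le\kappa$, \eqref{eq:step1} holds for $\psi$.

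For the quadratic term of \eqref{eq:loss}, Parseval's identity shows that the left side of \eqref{eq:step1} is $\frac1n\sum_\tau(Z'_\tau)^T\Lambda Z'_\tau$. The intervals of each level partition $\{1,\dots,n\}$, so $\langle\Phi_\pi\rangle=\mathrm{tr}\big(\Lambda K(\{1,\dots,n\})\big)$. Now \eqref{eq:lln} completes the proof of \eqref{eq:step1}.

\textit{Step 2: the covariance is nearly constant in most sessions.} The function $\Phi$ is bounded and uniformly continuous on $\Sigma_1^k$. So there is a constant $C$, independent of $S$ and $\eta$, such that
\begin{equation}\label{eq:mod}
\Phi(K_1,\dots,K_k)\le g(K)+\frac\epsilon4+\frac Ck\sum_t\|K_t-K\|^2\qquad(K,K_1,\dots,K_k\in\Sigma_1).
\end{equation}
Let $v_s\in[0,\kappa^2]$ be the average of $\|K(I)\|^2$ over the intervals of level $s$. The matrix $K(J)$ is the mean of $K(I_1),\dots,K(I_k)$. Therefore the average of $\frac1k\sum_t\|K(I_t)-K(J)\|^2$ over the sessions of scale $s$ equals $v_s-v_{s+1}$. Its average over all sessions is $(v_0-v_S)/S\le\kappa^2/S$. Taking $K=K(J)$ in \eqref{eq:mod}, we obtain, almost surely,
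\begin{equation}\label{eq:step2}
\langle\Phi_\pi\rangle\le\max_{\Sigma_\eta}g+\frac\epsilon4+\frac{C\kappa^2}S\le\max_\Sigma g+\frac{3\epsilon}4 ,
\end{equation}
provided that $S_0$ is large and $\eta$ is small.

\textit{Step 3: the perturbation has little effect.} For every $\epsilon'>0$ there is $C'$ such that
\begin{equation}\label{eq:pert}
|\varphi(a,\mathbf z+\boldsymbol\mu)-\varphi(a,\mathbf z)|\le\epsilon'(1+|\mathbf z|^2)+C'|\boldsymbol\mu|^2 .
\end{equation}
Indeed, this holds for quadratic forms and for Lipschitz functions, and $\psi$ is within an arbitrarily small multiple of $1+|\mathbf z|^2$ of a Lipschitz function. By Parseval's identity and \eqref{eq:lln}, we have $\langle|\mathbf z'_\pi|^2\rangle\le k\kappa+o(1)$ and $\langle|\boldsymbol\mu_\pi|^2\rangle\le k\eta^2$. Choose $\epsilon'$ with $\epsilon'(1+k\kappa)\le\epsilon/8$, and then decrease $\eta$ so that $C'k\eta^2\le\epsilon/8$. Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:pert} gives \eqref{eq:sim}. $\hfill\blacksquare$

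\subsection{Achievable regions of networks without mean uncertainty}

Theorem \ref{thm:sim} concerns continuous loss functions, whereas codes are only measurable. The next lemma closes this gap. It plays the role of the finite precision arguments in \cite{SA,ASAW}.

\begin{lemma}\label{lem:cont}
Let $\Sigma$ be a covariance set whose members have a common null space. Suppose that a code of length $k$ has error probability at most $\epsilon$ and expected distortions at most $D_i+\epsilon$ under every $P_K$, $K\in\Sigma$. Then there is a code with the same length and message sets that has the following properties.
\begin{enumerate}
\item There is a continuous function $\varphi_0:\mathcal A\times\mathbb R^{dk}\to[0,1]$ of the messages and the noise that equals $1$ whenever an error occurs, and $E_{P_K}[\varphi_0]\le2\epsilon$ for all $K\in\Sigma$.
\item The reproductions are bounded continuous functions of the messages and the noise, and the expected distortions are at most $D_i+2\epsilon$ for all $K\in\Sigma$.
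\end{enumerate}
\end{lemma}

{\bf Proof}\ \ By compactness, the eigenvalues of the matrices in $\Sigma$ on their common range lie in an interval $[\kappa_0,\kappa]$ with $\kappa_0>0$. Let $K_*$ be $\kappa$ times the orthogonal projection onto this range. Comparing densities on the range gives
\begin{equation}\label{eq:dom}
P_K\le(\kappa/\kappa_0)^{dk/2}P_{K_*}\qquad(K\in\Sigma).
\end{equation}

Clip all reproductions to $[-\lambda,\lambda]$. This increases the squared error for a target $U$ by at most $U^2I_{\{|U|>\lambda\}}$. By \eqref{eq:dom}, we can fix $\lambda$ so that all expected distortions increase by at most $\epsilon/2$.

The code consists of finitely many Borel maps. Regard the message decoders as real-valued. By the theorems of Lusin and Tietze, each map agrees with a continuous map outside a set of arbitrarily small measure, where the measure is the law of its argument when the original code is run under $P_{K_*}$. Replace each map by such a continuous map, keeping the reproductions in $[-\lambda,\lambda]$. To restore \eqref{eq:power}, project the input of node $v$ at step $t$ onto the centered ball of radius $(kp_v-\sum_{t'<t}|x_{v,t'}|^2)^{1/2}$. This operation is continuous and leaves the original trajectories unchanged.

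By induction on $t$, the two codes have identical trajectories and estimates outside an event of arbitrarily small $P_{K_*}$-probability. By \eqref{eq:dom}, we can make this event so small that, for all $K\in\Sigma$, it has $P_K$-probability at most $\epsilon$ and contributes at most $\epsilon/2$ to each expected distortion.

Decode by rounding each real-valued estimate $\tilde w_{v,l}$ to the nearest element of $\{0,\dots,q_l-1\}$. The function $\varphi_0=\min\{1,2\max_{v,l}|\tilde w_{v,l}-w_l|\}$ has the required properties. $\hfill\blacksquare$

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider any additive noise network, and let $\Sigma$ be a covariance set whose members have a common null space.
\begin{enumerate}
\item[(a)] For every centered noise family $\mathcal P$ with covariances in $\Sigma$,
\begin{equation}
\mathcal R(\mathcal P)\supseteq\mathcal R_{\rm c}(\Sigma).
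\end{equation}
\item[(b)] For IID G-normal noise $N(0,\Sigma)$,
\begin{equation}
\mathcal R(\mathcal P_\Sigma)=\mathcal R_{\rm c}(\Sigma).
\end{equation}
\item[(c)] Let $(R,D)\in\mathcal R_{\rm c}(\Sigma)$ and $\epsilon_0>0$. There are $\eta>0$ and a single sequence of codes that achieves the rates $(R_l-\epsilon_0)^+$ and the distortions $D_i+\epsilon_0$ for every noise family whose members have mean of norm at most $\eta$ and covariance in $\Sigma_\eta$.
\end{enumerate}
\end{theorem}

{\bf Proof}\ \ Part (a) follows from (c), because $\mathcal R(\mathcal P)$ is closed. Part (b) follows from (a), because every $P_K$ with $K\in\Sigma$ is admissible for $\mathcal P_\Sigma$. We prove (c). Fix $0<\epsilon<1/8$.

\textit{Step 1: the inner code.} Choose a power of two $k\ge1/\epsilon$ and a code of length $k$ that has $\frac1k\log q_l\ge R_l-\epsilon$ and satisfies the hypothesis of Lemma \ref{lem:cont}. Replace it by the code of that lemma. Let $\varphi_i$ be its $i$th distortion, as a function of the messages and the noise. The reproductions are bounded and continuous, so $\varphi_i$ is a loss function with $\Lambda=c_ic_i^T$. The function $\varphi_0$ is a loss function with $\Lambda=0$. Choose $S$ and $\eta$ so that Theorem \ref{thm:sim} holds, with this $\epsilon$, for these finitely many functions. Run the inner code in all $n'=n/k$ sessions by \eqref{eq:spread}.

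\textit{Step 2: the outer codes.} For each $l$, the greedy Gilbert construction gives a subset of $\mathbb Z_{q_l}^{n'}$ with pairwise Hamming distances greater than $8\epsilon n'$ and size at least $2^{-n'}q_l^{(1-8\epsilon)n'}$. The $l$th message selects a word of this subset. A fixed shift $s_l\in\mathbb Z_{q_l}^{n'}$ is added, and the coordinates of the sum are the $l$th inner messages of the sessions. This determines the labels $a_\pi\in\mathcal A=\prod_l\mathbb Z_{q_l}$. The rate is at least $(1-8\epsilon)(R_l-\epsilon)-\epsilon$. A destination subtracts the shift from its inner decisions and chooses the nearest word. All messages are decoded correctly if at most a fraction $4\epsilon$ of the sessions are in error.

To choose the shifts, first take them independent and uniform. For each value of $W$, the labels are then independent and uniform on $\mathcal A$. The number of batches does not depend on $b$, and each batch has at least $b/S$ sessions. By Chebyshev's inequality, the assignment is unbalanced with probability $O(b^{-1/2})$. So we can fix the shifts in such a way that only a fraction $O(b^{-1/2})$ of the values of $W$ give an unbalanced assignment. The code is now deterministic and does not depend on the noise family.

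\textit{Step 3: the error probability.} Take a noise family as in (c) and an admissible law. Condition on a value of $W$ that gives a balanced assignment. Put $\mu_\tau=E[Z_\tau\mid\mathcal F_{\tau-1}]$, so that $|\mu_\tau|\le\eta$. Centering all members of the family preserves \eqref{eq:ui}, so Theorem \ref{thm:sim} applies with $Z'_\tau=Z_\tau-\mu_\tau$. By \eqref{eq:eff}, the fraction of sessions in error is at most $\langle\varphi_0\rangle$. By Markov's inequality,
\begin{equation}
P\big(\langle\varphi_0\rangle>4\epsilon\mid W\big)\le\epsilon^{-1}E\big[(\langle\varphi_0\rangle-3\epsilon)^+\mid W\big]\longrightarrow0 ,
\end{equation}
uniformly over admissible laws and balanced values of $W$. Thus $\sup_PP(\mathrm{error})\to0$.

\textit{Step 4: the distortions.} A node combines its inner reproductions as $\hat U_{i,\tau}=\sum_{\pi,t}e_{\pi,t}(\tau)\hat u_{i,\pi,t}$. By Parseval's identity, $\mathsf d_i=\langle\varphi_i\rangle$. For balanced values of $W$, Theorem \ref{thm:sim} bounds the conditional expectation of $\mathsf d_i$ by $D_i+3\epsilon+o(1)$, uniformly. For the other values it is bounded by a constant, because the inner reproductions are bounded. Hence $\limsup\sup_PE_P[\mathsf d_i]\le D_i+3\epsilon$.

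\textit{Step 5: other block lengths.} Since $\log12/\log2$ is irrational, the ratio of consecutive numbers of the form $2^i12^j$ tends to $1$. Any large block length can therefore be reached by appending a vanishing fraction of idle uses, on which the reproductions are zero. This does not affect the limits. Taking $\epsilon$ small in terms of $\epsilon_0$ and $R$ proves (c). $\hfill\blacksquare$

\begin{remark}
When $\mathcal P$ consists of one law, part (a) recovers the worst-case noise theorem of \cite{SA}. The null space condition holds whenever all matrices in $\Sigma$ are positive definite. It also permits noiseless links and noiseless output feedback.
\end{remark}

For independent noise sources, the compound network reduces to a single Gaussian network.

\begin{corollary}\label{cor:diag}
Consider an additive noise network with only message demands. Suppose that $Z_t=F\zeta_t$, where each row of the matrix $F$ has at most one nonzero entry. Let the noise family of $\zeta_t$ be centered, with diagonal covariances whose $j$th entry lies in $[\underline\sigma_j^2,\overline\sigma_j^2]$, where $\underline\sigma_j>0$. Then the capacity region contains that of the Gaussian network with covariance $\overline K=F\,\mathrm{diag}(\overline\sigma_j^2)F^T$. If the components of $\zeta_t$ are independent and have the G-normal distributions $N(0,[\underline\sigma_j^2,\overline\sigma_j^2])$, the two regions are equal.
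\end{corollary}

{\bf Proof}\ \ Let $\Sigma$ consist of the matrices $F\,\mathrm{diag}(\sigma_j^2)F^T$ with $\sigma_j\in[\underline\sigma_j,\overline\sigma_j]$. Their common null space is that of $F^T$. By Theorem \ref{thm:main}(a), the inclusion follows once we show that $\mathcal R_{\rm c}(\{\overline K\})\subseteq\mathcal R_{\rm c}(\Sigma)$.

Let $R\in\mathcal R_{\rm c}(\{\overline K\})$ and $\epsilon_0>0$. Apply Theorem \ref{thm:main}(c) to $\{\overline K\}$. We obtain $\eta>0$ and codes of rates $(R_l-\epsilon_0)^+$ that are reliable uniformly over all centered Gaussian noises with covariance within $\eta$ of $\overline K$.

On the compound network, precede such a code of length $n$ by $\lceil\sqrt n\rceil+2$ uses in which all nodes are silent. During these uses, each node observes exactly those components $\zeta_j$ that enter its outputs. From the first $\lceil\sqrt n\rceil$ samples it computes the empirical second moment $\hat\sigma_j^2$. The polar angle of the last two samples is uniform, whatever $\sigma_j$ is. A fixed Borel map converts this angle into classical IID standard Gaussian variables $G_{j,t}$. All nodes affected by $\zeta_j$ obtain the same $\hat\sigma_j$ and $G_{j,t}$. By adding known terms to their outputs, they replace $\zeta_{j,t}$ by
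\begin{equation}
\zeta_{j,t}+\sqrt{(\overline\sigma_j^2-\hat\sigma_j^2)^+}\;G_{j,t}.
\end{equation}
Given the estimates, these noises are Gaussian, independent over $j$ and $t$, and independent of the messages. Their variances differ from $\overline\sigma_j^2$ by at most $|\hat\sigma_j^2-\sigma_j^2|$, which tends to zero in probability, uniformly in $\sigma_j$. So the codes are reliable on the compound network. Letting $\epsilon_0\to0$ proves the inclusion.

For independent G-normal components, \eqref{eq:indep} gives $\mathbb E[\pm\zeta_i\zeta_j]=0$ for $i\ne j$, so the hypotheses hold. The law $\mathcal N(0,\mathrm{diag}(\overline\sigma_j^2))$ belongs to their family, which gives the reverse inclusion. $\hfill\blacksquare$

\begin{remark}
In the G-normal case of Corollary \ref{cor:diag}, every capacity theorem, inner bound and outer bound for a Gaussian network under \eqref{eq:power} remains valid with the upper variances in place of the variances. Examples are the capacity regions of the broadcast channel and of the interference channel with strong interference, and the constant-gap results for interference channels and relay networks \cite{EGK}.
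\end{remark}

\section{From additive noise networks to fading networks}\label{sec5}

The signatures do not depend on $H$, so the same scheme can be used when the gains are uncertain. We consider quasi-static fading: $H$ belongs to a compact set $\mathcal H$, is constant during the block, and is not revealed to the nodes. The error probability in \eqref{eq:ach} is now also maximized over $H\in\mathcal H$. The law of the noise may depend on $H$. Complex gains are covered by separating real and imaginary parts.

\begin{theorem}\label{thm:fading}
Consider a quasi-static fading network with only message demands, and let $\Sigma$ be a covariance set of positive definite matrices. For every centered noise family with covariances in $\Sigma$, the capacity region contains that of the classical Gaussian network with unknown constant parameters $(H,K)\in\mathcal H\times\Sigma$. For G-normal noise $N(0,\Sigma)$, the two regions are equal.
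\end{theorem}

{\bf Proof}\ \ Take an inner code of length $k$ with error probability at most $\epsilon$ for all $(H,K)$. Given the messages, the density of its outputs is the product of the $\mathcal N(0,K)$ densities at $y_t-Hx_t$. By \eqref{eq:power}, the vectors $Hx_t$ are uniformly bounded. Since $|y-Hx|^2\ge\frac12|y|^2-|Hx|^2$, the laws of $(W,Y_1,\dots,Y_k)$ are all bounded by a constant multiple of one probability law. Use this law when applying Lusin's theorem in Lemma \ref{lem:cont}. We obtain one continuous code and, for each $H'\in\mathcal H$, a loss function $\varphi_0^{H'}$ with property 1) of that lemma.

Let $S_0(H')$ and $\eta(H')$ be given by Theorem \ref{thm:sim} for $\varphi_0^{H'}$. When the true matrix is $H$, write $Y_\tau=H'X_\tau+Z_\tau+\mu_\tau$ with $\mu_\tau=(H-H')X_\tau$. Then
\begin{equation}
\sum_\tau|\mu_\tau|^2\le n\|H-H'\|^2\sum_vp_v\le n\,\eta(H')^2
\end{equation}
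for all $H$ in a neighborhood of $H'$. Cover $\mathcal H$ by finitely many such neighborhoods, and take $S$ at least as large as each corresponding $S_0(H')$. Steps 2, 3 and 5 in the proof of Theorem \ref{thm:main} now give codes whose error probability tends to zero uniformly on each neighborhood. This proves the inclusion. Equality follows because $\mathcal N(0,K)\in\mathcal P_\Sigma$ for every $K\in\Sigma$. $\hfill\blacksquare$

\section{Counterexamples}\label{sec6}

\subsection{Networks with mean uncertainty}

By Theorem \ref{thm:main}(c), a fixed network tolerates a sufficiently small mean uncertainty at a small loss in rate. There is no comparison with Gaussian noise that holds for all networks at once.

\begin{theorem}\label{thm:mean}
A transmitter of power $p$ sends to a receiver with $d$ outputs $Y_j=X+M_j+\delta_j$. The noises are independent copies of an ADUN noise with $\Delta=\overline\mu-\underline\mu>0$. For every $d$, the capacity is at most
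\begin{equation}\label{eq:meanbound}
\frac12\log\Big(2\pi e\Big[\Big(\frac{\sqrt p}\Delta+\frac12\Big)^2+\frac1{12}\Big]\Big).
\end{equation}
Consequently, for every $\sigma>0$, there is a network whose capacity under this noise is smaller than under independent $\mathcal N(0,\sigma^2)$ noises.
\end{theorem}

{\bf Proof}\ \ Let $L_t$ be an integer nearest to $X_t/\Delta$. Give every output at time $t$ the noise mean $\frac{\overline\mu+\underline\mu}2+\Delta L_t-X_t$, which lies in $[\underline\mu,\overline\mu]$, and add independent $\mathcal N(0,\overline\sigma^2)$ variables. This law is admissible, and the outputs depend on the message only through $L_1,\dots,L_n$.

By \eqref{eq:power}, $\frac1n\sum_tE[L_t^2]\le(\sqrt p/\Delta+\frac12)^2$. An integer variable $L$ has entropy at most $\frac12\log\big(2\pi e(E[L^2]+\frac1{12})\big)$, as one sees by adding an independent uniform variable on $[-\frac12,\frac12]$. Fano's inequality and concavity give \eqref{eq:meanbound}. For $p>0$, the Gaussian capacity $\frac12\log(1+dp/\sigma^2)$ is unbounded in $d$. $\hfill\blacksquare$

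\subsection{Networks with binary inputs}

Spreading preserves power but does not preserve a constellation. The following example shows that Corollary \ref{cor:diag} can fail for binary inputs. Thus G-normal noise can be strictly worse than Gaussian noise of the upper variance.

\begin{theorem}\label{thm:binary}
Consider the interference channel without feedback
\begin{equation}
Y_1=X_1+2X_2+\delta,\qquad Y_2=X_2,\qquad X_1,X_2\in\{-1,1\},
\end{equation}
in which transmitter $l$ has a message for receiver $l$. For every $0<\underline\sigma<1$, the capacity region with $\delta\overset d=N(0,[\underline\sigma^2,1])$ is strictly smaller than with $\delta\sim\mathcal N(0,1)$.
\end{theorem}

{\bf Proof}\ \ Let $\phi$ be the standard Gaussian density. Under Gaussian noise, let user 2 send uncoded bits. Then user 1 sees the memoryless channel $V(y|x)=\frac12\phi(y-x-2)+\frac12\phi(y-x+2)$, which satisfies $V(-y|-x)=V(y|x)$. Put
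\begin{equation}
\overline V(y)=\frac{V(y|1)+V(y|-1)}2,\qquad\iota(y)=\log\frac{V(y|1)}{\overline V(y)},\qquad C=\int\iota(y)V(y|1)\,dy .
\end{equation}
The pair $(C,\log2)$ is achievable. We show that it is not achievable under G-normal noise.

Direct substitution gives $\iota(-1)>0$, $\iota(1)<0$ and $\iota(3)>0$. So $\iota''(y_0)>0$ for some $y_0$. The function $\iota$ is a difference of logarithms of finite sums of exponentials of affine functions, so $\iota'$ and $\iota''$ are bounded. Let $G_1,G_2$ be independent standard Gaussian variables. For small fixed $\tau\in(0,1)$, Taylor's formula shows that the continuous function
\begin{equation}
f(y)=E\,\iota(y+\sqrt\tau G_2)-E\,\iota(y+\underline\sigma\sqrt\tau G_2)
\end{equation}
is positive at $y_0$.

For the inputs $(1,x_2)$, use the noise $\sqrt{1-\tau}\,G_1+\theta\sqrt\tau\,G_2$. Here $\theta=\underline\sigma$ if $f(1+2x_2+\sqrt{1-\tau}\,G_1)>0$, and $\theta=1$ otherwise. For the inputs $(-1,-x_2)$, use the negative of this noise. By \eqref{eq:G}, these laws belong to the G-normal family. Each density is at most the sum of two centered Gaussian densities, with variances $1$ and $1-\tau+\tau\underline\sigma^2$. Hence it is at most $c\phi$, where $c=1+1/\underline\sigma$. Averaging over a uniform $X_2$ gives a symmetric channel $V'\le cV$ with
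\begin{equation}
\int\iota(y)V'(y|1)\,dy=C-\beta,\qquad\beta=E\,f^+(1+2X_2+\sqrt{1-\tau}\,G_1)>0 .
\end{equation}

Use this noise with probability $\alpha$ and standard Gaussian noise otherwise, independently at each time. This is admissible because the G-normal family is convex. The averaged channel is $V_\alpha=(1-\alpha)V+\alpha V'$. Bounding relative entropy by the chi-square divergence gives
\begin{equation}
C':=D\big(V_\alpha(\cdot|1)\,\|\,\overline V\big)=D\big(V_\alpha(\cdot|1)\,\|\,V(\cdot|1)\big)+C-\alpha\beta\le C-\alpha\beta+c^2\alpha^2 .
\end{equation}
Fix $\alpha$ so that $C'<C$, and fix $C''\in(C',C)$.

Consider any codes with $q_1\ge e^{nC-o(n)}$ and $q_2\ge2^ne^{-o(n)}$. Suppose first that the codeword of user 2 is replaced by a uniform element of $\{-1,1\}^n$. Splitting each decoding region according to the likelihood ratio, we see that receiver 1 is correct with probability at most
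\begin{equation}\label{eq:sc}
P\Big(\sum_{t=1}^n\log\frac{V_\alpha(Y_{1,t}|X_{1,t})}{\overline V(Y_{1,t})}>nC''\Big)+\frac{e^{nC''}}{q_1}.
\end{equation}
By symmetry, the summands are classical IID variables with mean $C'$, and they are at most $\log(2c)$. By the Chernoff bound, \eqref{eq:sc} is at most $e^{-n\epsilon}$ for some $\epsilon>0$ and all large $n$.

In the actual code, the messages that receiver 2 decodes correctly have distinct codewords, and each has probability $1/q_2$. So both receivers are correct with probability at most $(2^n/q_2)e^{-n\epsilon}\to0$. Hence $(C,\log2)$ is not achievable. The G-normal region is contained in the Gaussian one because Gaussian noise is admissible, and the inclusion is strict. $\hfill\blacksquare$

\section{Conclusion}\label{sec7}

In this paper, we have reduced power-constrained linear networks with G-normal noise to classical compound Gaussian networks, for covariance sets with a common null space. The dependence of the noise on the messages and on the past, and its variation in time, cause no further loss in rate or in quadratic distortion. For independent G-normal noises with positive lower variances, only the upper variances affect the capacity region. The contrast between variance uncertainty and mean uncertainty, observed in \cite{LYM} for a threshold detector, thus has a counterpart for arbitrary networks. Both counterexamples mark real limits: mean uncertainty can cap the gain from any number of antennas, and the lower variance can matter for a fixed constellation. We have not determined the regions for fast fading, for covariance sets with varying null spaces, or for general networks with mean uncertainty.

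\end{document}
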